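# The Price of the Discount Factor in Polynomial Barrier-like Conditions for Discrete-Time Stochastic Reach-Avoid Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier-like conditions for infinite-horizon stochastic reach-avoid verification contain a discount factor $\gamma$, and the usual advice is to take it close to one. This paper determines what that choice costs for polynomial systems on compact basic semialgebraic regions. Call a system *trapping* if, from some state, it stays forever in the closure of the safe non-target region with positive probability. For absolutely continuous transitions and a fixed positive threshold below the worst-case reach-avoid probability, we prove a dichotomy. If the system is not trapping, the required degree stays bounded as $\gamma\to1$. If it is trapping, the required degree has exact order $\log\frac1{1-\gamma}$, so every fixed sum-of-squares (SOS) program eventually becomes infeasible. For the same class of transitions, the undiscounted condition is sound for polynomials, although it is unsound for smooth functions. For bounded transition densities that are Lipschitz in total variation, and regularly described regions, a probability margin $\delta$ is certified at SOS degree $O(\delta^{-1}\log\frac1{1-\gamma})$ whenever $0<1-\gamma\le c\delta$. A scalar system shows that this bound is sharp jointly in both parameters. On this class, the SOS hierarchy with the best discount factor has exact worst-case error of order $(\log N)/N$ at degree $N$.

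## 1 Introduction

Reach-avoid verification asks for a lower bound on the probability that a stochastic system reaches a target before it leaves a safe set. A barrier function $v$ proves such a bound through a few inequalities, the central one being
$$v(x)\le\gamma\,\mathbb E_\theta[v(f(x,\theta))].$$
The factor $\gamma<1$ prevents trajectories that wander forever from being counted as successes.

Xue [1] recently proved that polynomial barrier functions and their SOS certificates are complete for this problem, given a strict probability margin and uniformly absolutely continuous transitions. That theorem chooses $\gamma$ first and the degree afterwards, and it bounds neither. In computation the degree is limited and $\gamma$ must be selected. The recommendation in [1,4] is to move $\gamma$ towards one, because the discounted value function increases with $\gamma$.

We ask whether this reasoning survives the passage from continuous functions to polynomials. If $v$ is a barrier function for one discount factor, then $\max\{v,0\}$ is one for every larger factor. Polynomials are not closed under this operation, and we show that the difference matters. Where the system can remain forever, a barrier function must become almost constant as $\gamma\to1$. A polynomial of low degree is then almost constant everywhere.

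Our contributions concern polynomial systems on compact basic semialgebraic regions (Assumption 1).

1. For a trapping system with absolutely continuous transitions, no polynomial of degree $d$ certifies any positive threshold once $1-\gamma<A^{-d}$, where $A$ depends only on the system. It follows that, for absolutely continuous transitions, $\gamma=1$ is sound for polynomials without any termination hypothesis (Theorem 1 and Corollary 1).
2. For each positive threshold below the worst-case probability, SOS degree $O(\log\frac1{1-\gamma})$ suffices as $\gamma\to1$, which matches this obstruction. Bounded degree suffices if the system is not trapping. These upper bounds need no absolute continuity (Theorem 2).
3. For regular transitions and regions (Assumption 3), the worst-case degree at margin $\delta$ has exact order $\delta^{-1}\log\frac1{1-\gamma}$ in the range $0<1-\gamma\le c\delta$. The choice $\gamma=1-1/N$ attains the optimal worst-case error order $(\log N)/N$ at degree $N$ (Theorems 3 and 4, and Corollary 2).

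## Related Work

Stochastic barrier certificates were developed in [6]. Necessary and sufficient discounted conditions for reach-avoid verification were obtained for a single initial state in [2], for compact initial sets in [3], and for continuous and polynomial functions in [1]. The undiscounted condition appears in [2, Theorem 2] under the hypothesis that the system almost surely leaves the safe non-target region. The condition of [5] avoids that hypothesis by adding an auxiliary function. These conditions are compared in [4]. None of these converse results bounds the degree.

Other limitations of polynomial certificates are known. A polynomial system with no polynomial drift certificate for almost-sure reachability is given in [7]. Practical infeasibility of exact unbounded-horizon constraints is noted in [8].

Convergence rates for moment-SOS hierarchies, including exit problems for diffusions, are derived in [9] by combining polynomial approximation with an effective Positivstellensatz. The optimal general Putinar bound, announced in [10], gives degree $O(\eta^{-1/2}\log^2(1/\eta))$ for a fixed nonnegative polynomial plus a margin $\eta$. This does not yield our results. For a trapping system, the one-step residual has margin at most $(1-\gamma)\max|v|$, the polynomial changes with $\gamma$, and the degree we obtain is logarithmic in $1/(1-\gamma)$.

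**From Existence to Sharp Degrees.** We construct the barrier function and its SOS multipliers together. Perturbing the dynamics before smoothing follows Krylov's method of shaking the coefficients [11]. Squared polynomial kernels are an established source of SOS certificates [12,13], as is the absorption of errors through Chebyshev coefficients [13]. Here they are arranged so that smoothing preserves the one-step inequality, in SOS form, up to an exponentially small error. The lower bounds use the multivariate Remez inequality [14] and classical potential theory [15].

Section 2 states the problem. Section 3 proves the obstruction, and Section 4 constructs the certificates. Section 5 gives two examples, the second of which proves sharpness. Section 6 concludes.

We write $\mu$ for Lebesgue measure, $1_S$ for the indicator of $S$, and $t_+=\max\{t,0\}$. The Chebyshev polynomials are $T_m$ and $U_m$. Positive constants $c,C$ depend only on the system and the descriptions of its regions, and may change between occurrences.

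## 2 Preliminaries

This section fixes the setting and defines the two degrees that we study.

### 2.1 Discrete-Time Stochastic Systems

Consider
$$x_{k+1}=f(x_k,\theta_k),\qquad x_k\in\mathbb R^n,$$
with i.i.d. disturbances $\theta_k\in\Theta$. Write $P(x,\cdot)$ for the transition kernel and $Pv(x)=\mathbb E_\theta[v(f(x,\theta))]$. Let $\mathcal X$, $\mathcal X_r$ and $\mathcal X_0$ be the safe, target and initial sets.

Let $V(x)$ be the probability of reaching $\mathcal X_r$ from $x$ before leaving $\mathcal X$. Thus $V=1$ on $\mathcal X_r$, $V=0$ outside $\mathcal X$, and $V=PV$ on $\mathcal X\setminus\mathcal X_r$. Put
$$p^*=\inf_{x\in\mathcal X_0}V(x).$$

**Assumption 1.**

1. The sets $\mathcal X_r\subset\mathcal X$ are bounded and open, and $\mathcal X_0\subseteq\mathcal X\setminus\mathcal X_r$ is nonempty and compact. A compact set $\widehat{\mathcal X}\subseteq\{\|x\|\le R\}$ contains $\overline{\mathcal X}\cup f(\overline{\mathcal X},\Theta)$.
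2. The maps $f(\cdot,\theta)$ are polynomial of uniformly bounded degree. Their coefficients are bounded Borel functions of $\theta$.
3. Each of the compact regions
$$K_0=\mathcal X_0,\quad K_u=\overline{\mathcal X\setminus\mathcal X_r},\quad K_r=\overline{\mathcal X_r},\quad K_e=\widehat{\mathcal X}\setminus\mathcal X$$
is given as $K_\ell=\{x\mid g(x)\ge0\ \forall g\in G_\ell\}$. Here $G_\ell$ is a finite set of polynomials containing $g_{\rm b}=R^2-\|x\|^2$.

**Assumption 2.** For every $x\in K_u$, the measure $P(x,\cdot)$ is absolutely continuous with respect to $\mu$.

The uniform absolute continuity on $\mathcal X\setminus\mathcal X_r$ assumed in [1] implies Assumption 2. To see this, cover a null set by an open set $O$ of small measure. Since $P(\cdot,O)$ is lower semicontinuous (l.s.c.), its upper bound passes to the closure.

For the dependence on the probability margin we use a stronger assumption. Define
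$$K_\ell^s=\{x\mid g(x)\ge-s\ \ \forall g\in G_\ell\}.$$

**Assumption 3.** There is a constant $\Lambda$ with the following properties.

1. For all $x,y\in\overline{\mathcal X}$ and Borel sets $S$,
$$P(x,S)\le\Lambda\mu(S),\qquad |P(x,S)-P(y,S)|\le\Lambda\|x-y\|.$$
2. For all small $s>0$, we have $\mu(K_\ell^s\setminus K_\ell)\le\Lambda s$ for $\ell\in\{u,e\}$, and every point of $K_0^s$ is within distance $\Lambda s$ of $\mathcal X_0$.

For instance, additive noise uniform on a full-dimensional box satisfies item 1. Balls and annuli with their usual descriptions satisfy item 2.

**Definition 1.** The system is *trapping* if, from some $x_0\in K_u$, the event $\{x_k\in K_u\ \forall k\}$ has positive probability.

The state $x_0$ need not be reachable from $\mathcal X_0$.

### 2.2 Polynomial Barrier Functions

For $\epsilon\in(0,1)$ and $\gamma\in(0,1]$, the barrier-like condition is
$$
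\begin{cases}
q_0:=v-\epsilon\ge0&\text{on }K_0,\\
q_u:=\gamma Pv-v\ge0&\text{on }K_u,\\
q_r:=1-v\ge0&\text{on }K_r,\\
q_e:=-v\ge0&\text{on }K_e.
\end{cases}\tag{1}
$$
The condition in [1] is stated for a function $\tilde v$, a factor $\gamma<1$ and an extra parameter $\beta\ge0$. The substitution
$$v=\frac{(1-\gamma)\tilde v+\beta}{1-\gamma+\beta}$$
makes each of its four residuals a positive multiple of the corresponding residual in (1). Our degree bounds therefore apply to that condition for every $\beta$.

Suppose that a continuous $v$ satisfies (1). The process $\gamma^kv(x_k)$, stopped on leaving $\mathcal X\setminus\mathcal X_r$, is a bounded submartingale. If $\gamma<1$, or if this exit occurs almost surely, optional stopping gives
$$\epsilon\le\gamma p^*.\tag{2}$$
In terms of the margin $\delta=p^*-\epsilon$, feasibility thus requires $1-\gamma\le\delta/p^*$.

Let $\mathcal M_N(G)$ consist of the polynomials $\sigma_0+\sum_{g\in G}\sigma_gg$, where all the $\sigma$'s are SOS and each summand has degree at most $N$. By Putinar's theorem [16], a polynomial strictly positive on $K_\ell$ belongs to $\mathcal M_N(G_\ell)$ for some $N$. Define:

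- $d(\epsilon,\gamma)$, the least degree of a polynomial satisfying (1);
- $N(\epsilon,\gamma)$, the least $N$ for which some polynomial $v$ has $q_\ell\in\mathcal M_N(G_\ell)$ for all four $\ell$.

Each is infinite if no such polynomial exists. Since $q_e=-v$, we have $d(\epsilon,\gamma)\le N(\epsilon,\gamma)$.

**Problem 1.** Determine the growth of $d(\epsilon,\gamma)$ and $N(\epsilon,\gamma)$ as $\gamma\uparrow1$ and $\epsilon\uparrow p^*$.

## 3 Barrier-like Conditions with Vanishing Discount

In this section we show that trapping keeps $\gamma$ away from one at every fixed degree. We begin with a standard alternative, whose first half is the Krylov–Bogolyubov argument.

**Lemma 1.** Let Assumption 1 hold. If the system is trapping, some probability measure $\nu$ on $K_u$ satisfies $\nu P=\nu$. Otherwise, some polynomial $\zeta$ satisfies $P\zeta-\zeta>0$ on $K_u$.

**Proof.** Suppose that the trajectory from $x_0$ stays in $K_u$ with probability $b>0$. Put
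$$\nu_k(S)=\Pr(x_0,\dots,x_k\in K_u,\ x_k\in S).$$
The measures $\nu_kP-\nu_{k+1}$ are nonnegative, and their masses sum to at most one. Hence $\bar\nu_m=m^{-1}\sum_{k<m}\nu_k$ has mass in $[b,1]$, and $\bar\nu_mP-\bar\nu_m$ has total variation at most $3/m$. The operator $P$ preserves bounded continuous functions, so any weak limit point of $\bar\nu_m$ on the compact set $K_u$ is invariant. Normalizing it gives $\nu$.

Now suppose that no $\zeta$ exists. The subspace $\{P\zeta-\zeta\mid\zeta\in\mathbb R[x]\}$ then misses the open cone of positive functions in $C(K_u)$. By Hahn–Banach separation, a probability measure $\nu$ on $K_u$ annihilates this subspace. The compactly supported measures $\nu P$ and $\nu$ have the same moments, so they coincide. A trajectory with initial law $\nu$ stays in $K_u$ almost surely, and the system is trapping. ∎

We use the Brudnyi–Ganzburg inequality [14]. If $B\subset\mathbb R^m$ is a convex body, $S\subseteq B$ is measurable with $\mu(S)\ge\lambda\mu(B)>0$, and $\deg q\le d$, then
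$$\sup_B|q|\le(4m/\lambda)^d\sup_S|q|.\tag{3}$$

**Theorem 1 (Obstruction).** Let Assumptions 1 and 2 hold, and let the system be trapping. There is $A>1$, independent of $\epsilon$ and $\gamma$, such that a polynomial of degree $d$ can satisfy (1) only if
$$1-\gamma\ge A^{-d}.$$

**Proof.** Let $v$ satisfy (1). Put $M=\max_{\widehat{\mathcal X}}|v|$ and $q(x,y)=v(y)-v(x)$. The function $v$ is positive on $\mathcal X_0$ and nonpositive on the nonempty set $\partial\mathcal X\subseteq K_e$. Therefore $d\ge1$ and
$$0<M\le\sup_B|q|,\qquad B=[-R,R]^{2n}.$$

**Step 1: Small Increments.** Take $\nu$ from Lemma 1 and set $\omega(dx,dy)=\nu(dx)P(x,dy)$. Both marginals of $\omega$ equal $\nu$. On $K_u$,
$$v-Pv\le-(1-\gamma)Pv\le(1-\gamma)M,$$
and $\int(v-Pv)\,d\nu=0$. Consequently,
$$\int q^2\,d\omega=2\int v\,(v-Pv)\,d\nu\le4M\int(v-Pv)_+\,d\nu\le4(1-\gamma)M^2.$$
Thus the set $S=\{(x,y)\in B\mid q^2\le8(1-\gamma)M^2\}$ has $\omega(S)\ge1/2$. This also holds when $\gamma=1$.

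**Step 2: Propagation.** Assumption 2 makes $\nu=\nu P$ absolutely continuous. By Fubini's theorem, $\omega$ is absolutely continuous on $\mathbb R^{2n}$. There is therefore $\lambda\in(0,1]$, depending only on $\omega$ and $B$, such that $\omega(S)\ge1/2$ implies $\mu(S)\ge\lambda\mu(B)$. By (3),
$$M\le(8n/\lambda)^d\sqrt{8(1-\gamma)}\,M.$$
The conclusion follows with $A=8(8n/\lambda)^2$. ∎

**Corollary 1 (Soundness without Discounting).** Under Assumptions 1 and 2, if a polynomial satisfies (1) with $\gamma=1$, then the system is not trapping and $V\ge\epsilon$ on $\mathcal X_0$.

**Proof.** Theorem 1 excludes trapping. Exit from $\mathcal X\setminus\mathcal X_r$ is then almost sure, so (2) applies. ∎

A polynomial solution thus proves the termination hypothesis of [2, Theorem 2] by itself. The condition of [5] consists of the undiscounted inequalities and one more inequality involving an auxiliary function. Under Assumptions 1 and 2, that extra inequality is unnecessary for soundness when $v$ is polynomial. For trapping systems, the condition admits no polynomial $v$ at all, although it is complete for general functions [3, Corollary 1].

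## 4 Degree Bounds for Sum-of-Squares Programming

We now prove the matching upper bounds. We first build a barrier function that tolerates small perturbations, and then smooth it with a squared polynomial kernel. Assumption 1 is in force throughout.

Let $Q=[-R,R]^n$. Fix a closed ball $\Omega$, of diameter $D$, that contains the $1$-neighborhood of $Q\cup f(Q,\Theta)$. Let $L\ge1$ be a common Lipschitz constant on $\Omega$ for all $f(\cdot,\theta)$ and all $g\in\bigcup_\ell G_\ell$.

### 4.1 Robust Barrier Functions

For $s\in(0,1)$, define
$$\mathcal A_s=\mathcal X\setminus K_e^s,\qquad \mathcal B_s=\mathcal X_r\setminus(K_u^s\cup K_e^s),\qquad (E_sw)(z)=\min_{\|z'-z\|\le s}w(z').$$
As $s\downarrow0$, the open sets $\mathcal A_s$ and $\mathcal B_s$ increase to $\mathcal X$ and $\mathcal X_r$. Set
$$w^s_0=1_{\mathcal B_s},\qquad w^s_{k+1}=\max\{1_{\mathcal B_s},\,(1-s)1_{\mathcal A_s}PE_sw^s_k\}.$$
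These functions take values in $[0,1]$, increase with $k$, and are l.s.c. by Fatou's lemma. An increasing limit of l.s.c. functions commutes with minimization over a compact set. Hence $w^s=\lim_kw_k^s$ satisfies
$$w^s=\max\{1_{\mathcal B_s},\,(1-s)1_{\mathcal A_s}PE_sw^s\}.\tag{4}$$
In particular, for every $\gamma\in[1-s,1]$,
$$w^s\le\gamma PE_sw^s\ \text{ on }K_u^s,\qquad w^s=0\ \text{ on }K_e^s.\tag{5}$$

**Lemma 2.**

(a) If $\epsilon'<p^*$, then $w^s\ge\epsilon'$ on $K_0^s$ for all small $s$.

(b) Under Assumption 3, $w^s\ge p^*-Cs$ on $K_0^s$ for all small $s$.

**Proof of (a).** Let $V_k$ be the probability of success within $k$ steps. Then $V_0=1_{\mathcal X_r}$, $V_{k+1}=\max\{1_{\mathcal X_r},1_{\mathcal X}PV_k\}$, and $V_k\uparrow V$. We claim that
$$\liminf_iw_k^{s_i}(y_i)\ge V_k(x)\qquad\text{whenever }y_i\to x,\ s_i\to0.$$
If $x\in\mathcal X_r$, then eventually $y_i\in\mathcal B_{s_i}$. This proves the claim for such $x$, and also for $k=0$. The claim is trivial for $x\notin\mathcal X$.

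If $x\in\mathcal X$, then eventually $y_i\in\mathcal A_{s_i}$. For each $\theta$, the minimum defining $(E_{s_i}w_k^{s_i})(f(y_i,\theta))$ is attained at points converging to $f(x,\theta)$. Fatou's lemma gives the induction step.

If (a) failed, there would be $s_i\to0$ and $y_i\in K_0^{s_i}$ with $w^{s_i}(y_i)<\epsilon'$. A subsequence of the $y_i$ converges to some $x\in\mathcal X_0$. The claim gives $V(x)\le\epsilon'<p^*$, a contradiction.

**Proof of (b).** By Assumption 3, $P\psi$ is $\Lambda$-Lipschitz on $\overline{\mathcal X}$ for every Borel function $0\le\psi\le1$.

**Step 1: Time until the Outcome Is Decided.** Let
$$S=\{x\in\mathcal X\setminus\mathcal X_r\mid V(x)>0\},\qquad H_0=1,\qquad H_{k+1}=P(1_SH_k).$$
Thus $H_k(x)$ is the probability that $x_1,\dots,x_k\in S$. These functions are continuous on $\overline{\mathcal X}$ and decrease with $k$.

Suppose that $\max_{\overline{\mathcal X}}H_k=1$ for every $k$. Compactness gives a point $x$ with $H_k(x)=1$ for all $k$. From this point, almost surely $x_k\in S$ for all $k\ge1$. But $V(x_1)>0$ almost surely, so the target is reached later with positive probability. This is a contradiction.

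Hence $\max H_{k_0}<1$ for some $k_0$. The Markov property gives $H_{k+k_0}\le H_k\max H_{k_0}$, and therefore
$$\sum_{k\ge0}H_k\le C\quad\text{on }\overline{\mathcal X}.\tag{6}$$

**Step 2: One-Step Loss.** Put $W=(1-s)PE_sw^s$. By (4), $w^s\ge W$ on $\mathcal A_s$. With $t=(1+L)s$, let
$$\Delta=(K_e^t\setminus K_e)\cup(K_u^t\setminus K_u),$$
so that $\mu(\Delta)\le Cs$.

If $z\in\mathcal X\setminus\Delta$, the closed $s$-ball about $z$ misses $K_e^s\supseteq\partial\mathcal X$. It therefore lies in $\mathcal A_s$, and $E_sw^s(z)\ge W(z)-\Lambda s$. If moreover $z\in\mathcal X_r$, the ball also misses $K_u^s$. It then lies in $\mathcal B_s$, and $E_sw^s(z)=1$.

Let $e=(PV-W)_+$. Since $V=PV$ on $S$ and $V=0$ outside $S\cup\mathcal X_r$, we obtain
$$V-E_sw^s\le1_\Delta+\Lambda s+1_Se\quad\text{on }\mathbb R^n.$$
Applying $P$ gives $e\le Cs+P(1_Se)$ on $\overline{\mathcal X}$. Iteration and (6) yield $e\le Cs$.

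**Step 3: Initial States.** For small $s$, every $y\in K_0^s$ lies in $\mathcal A_s$ and is within $\Lambda s$ of some $x\in\mathcal X_0$. Thus
$$w^s(y)\ge W(y)\ge W(x)-\Lambda^2s\ge V(x)-Cs.\qquad∎$$

### 4.2 Smoothing with SOS Certificates

The following standard estimate absorbs uniformly small errors.

**Lemma 3.** If $\deg q\le N$, then $q+2^n(N+1)^n\max_Q|q|\in\mathcal M_{2N}(\{g_{\rm b}\})$.

**Proof.** Expand $q=\sum_{|\alpha|\le N}a_\alpha T_\alpha$, where $T_\alpha(x)=\prod_iT_{\alpha_i}(x_i/R)$. The integral formula for Chebyshev coefficients gives $|a_\alpha|\le2^n\max_Q|q|$. It therefore suffices to show that $1\pm T_\alpha\in\mathcal M_{2N}(\{g_{\rm b}\})$. This follows from the identities
$$1\pm T_\alpha=\tfrac12(1\pm T_\alpha)^2+\tfrac12(1-T_\alpha^2),\qquad 1-T_\alpha^2=\sum_i(1-T_{\alpha_i}^2)\prod_{l<i}T_{\alpha_l}^2,$$
$$1-T_m(t)^2=(1-t^2)U_{m-1}(t)^2,\qquad R^2-x_i^2=g_{\rm b}+\sum_{l\ne i}x_l^2.\qquad∎$$

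**Proposition 1.** Let $s\in(0,1)$, $\eta\in(0,1/2]$ and $\epsilon'\in[0,1]$, and suppose that $w^s\ge\epsilon'$ on $K_0^s$. There are a polynomial $u$ and an integer
$$N\le\frac Cs\log\frac1{s\eta}$$
such that, for every $\gamma\in[1-s,1]$,
$$
\begin{aligned}
u-\epsilon'+\eta&\in\mathcal M_N(G_0),&\qquad \gamma Pu-u+\eta&\in\mathcal M_N(G_u),\\
1-u+\eta&\in\mathcal M_N(G_r),& -u+\eta&\in\mathcal M_N(G_e).
\end{aligned}\tag{7}
$$

**Proof.** Write $w=w^s$. The SOS polynomials of bounded degree form a closed convex cone. We may therefore integrate bounded measurable families of them without leaving the cone.

**Step 1: The Kernel.** Let $m$ be the least odd positive integer with $h:=D/m\le s/(4L)$. Then $m\le C/s$. Define
$$\phi(z)=(-1)^{(m-1)/2}\,\frac{T_m(\|z\|/D)}{m\|z\|/D}.$$
Since $m$ is odd, $\phi$ is a polynomial of degree $m-1$. If $\|z\|=D\sin\vartheta$ with $\vartheta\in[0,\pi/2]$, then $\phi(z)=\sin(m\vartheta)/(m\sin\vartheta)$. Hence
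$$|\phi(z)|\le\min\{1,h/\|z\|\}\qquad(\|z\|\le D).\tag{8}$$
If $t=\|z\|/h\le1$, then $t\le m\vartheta\le\pi/2$, and so $\phi(z)\ge(\sin t)/t\ge1-t^2/6$.

For an integer $j\ge1$, let $\kappa=Z\phi^{2j}$, where $Z$ is chosen so that $\int_{\|z\|\le2h}\kappa=1$. This polynomial is a square. Since $\phi^{2j}\ge2/3$ on $\|z\|\le h/\sqrt j$, we have $Z\le C(\sqrt j/s)^n$. By (8),
$$\kappa(z)\le Z\quad(\|z\|\le D),\qquad \kappa(z)\le Z4^{-j}\quad(2h\le\|z\|\le D).\tag{9}$$

Put $\xi=j^ns^{-2n}4^{-j}$. Both $Z4^{-j}$ and $Z^24^{-j}$ are at most $C\xi$. Our final choice of $j$ will ensure $\xi\le1$. Call a polynomial *negligible* if its degree is at most $Cjm$ and its absolute value on $Q$ is at most $C\xi$.

Define
$$(\mathcal K\psi)(x)=\int_\Omega\kappa(x-y)\psi(y)\,dy,\qquad u=\mathcal Kw.$$
By (9) and the choice of $\Omega$,
$$|\mathcal K1-1|\le C\xi\quad\text{on }Q\cup f(Q,\Theta).\tag{10}$$

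**Step 2: Region Constraints.** Let $\psi$ be Borel, with $|\psi|\le1$ and $\psi\ge0$ on $K_\ell^s$. We claim that $\mathcal K\psi$ is an element of $\mathcal M_{Cjm}(G_\ell)$ plus a negligible polynomial.

The points $y$ with $\psi(y)\ge0$ contribute an SOS polynomial. For any other $y\in\Omega$, choose the first $g\in G_\ell$ with $g(y)<-s$, and put
$$t(x)=1-\frac{g(x)}{g(y)},\qquad \sigma(t)=1+t+\dots+t^{2j-2}.$$
The univariate polynomial $\sigma$ is positive on $\mathbb R$, hence SOS. From $(1-t)\sigma(t)=1-t^{2j-1}$ we get
$$-\kappa(x-y)=\frac{\kappa(x-y)\,\sigma(t(x))}{|g(y)|}\,g(x)-\kappa(x-y)\,t(x)^{2j-1}.$$
The first term on the right lies in $\mathcal M_{Cjm}(G_\ell)$. For $x\in Q$ we have $|t(x)|\le L\|x-y\|/s$, so (8) gives
$$|\phi(x-y)\,t(x)|\le Lh/s\le1/4.$$
The second term is therefore bounded on $Q$ by $Z4^{-(2j-1)}\le Z4^{-j}$. Multiplying by $|\psi(y)|$ and integrating proves the claim.

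**Step 3: The Transition Operator.** We claim that
$$Pu-\mathcal K(PE_sw)\tag{11}$$
is an SOS polynomial of degree at most $Cjm$ plus a negligible polynomial.

Fix $\theta$, let $a_\theta(y)=(E_sw)(f(y,\theta))$, and consider
$$J_\theta(x)=\iint_{\Omega^2}\kappa(x-y)\,\kappa(f(x,\theta)-z)\,[w(z)-a_\theta(y)]\,dy\,dz.$$
Separating the integrals gives
$$J_\theta(x)=(\mathcal K1)(x)\,u(f(x,\theta))-(\mathcal K1)(f(x,\theta))\,(\mathcal Ka_\theta)(x).$$
By (10), this differs from $u(f(x,\theta))-(\mathcal Ka_\theta)(x)$ by a negligible polynomial.

Split $\Omega^2$ according to whether $\|z-f(y,\theta)\|\le s$. This splitting does not depend on $x$. Where the inequality holds, $w(z)\ge a_\theta(y)$, so that part of $J_\theta$ is SOS.

Where it fails, every $x\in Q$ satisfies $\|x-y\|>2h$ or $\|f(x,\theta)-z\|>2h$. Otherwise we would have
$$\|z-f(y,\theta)\|\le2h(1+L)\le s.$$
By (9), the product of the two kernels is then at most $Z^24^{-j}$, so this part is negligible. All bounds are uniform in $\theta$, and taking expectations proves the claim.

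**Step 4: The Four Residuals.** Up to negligible polynomials, $u-\epsilon'$, $1-u$ and $-u$ equal $\mathcal K(w-\epsilon')$, $\mathcal K(1-w)$ and $\mathcal K(-w)$. Moreover,
$$\gamma Pu-u=\gamma\,[Pu-\mathcal K(PE_sw)]+\mathcal K(\gamma PE_sw-w).$$
Apply Step 3 to the bracket and Step 2 to the other expressions, using (5) and the hypothesis on $K_0^s$. Each residual is then an element of the appropriate $\mathcal M_{Cjm}(G_\ell)$ plus a negligible polynomial.

By Lemma 3, the negligible part is absorbed on adding a constant of size
$$C(jm)^n\xi\le Cj^{2n}s^{-3n}4^{-j}\le Cs^{-3n}2^{-j}.$$
Some $j\le C\log(1/(s\eta))$ makes this at most $\eta$ and also gives $\xi\le1$. Since $m\le C/s$, the proposition follows. ∎

### 4.3 Quantitative Completeness

**Theorem 2 (Fixed Threshold).** Let Assumption 1 hold, and let $0<\epsilon<p^*$. There are $\gamma_0<1$ and $C_\epsilon$, depending on $\epsilon$, such that
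$$N(\epsilon,\gamma)\le C_\epsilon\log\frac1{1-\gamma}\qquad(\gamma_0\le\gamma<1).$$
If the system is not trapping, then $N(\epsilon,\gamma)\le C_\epsilon$ for all $\gamma\in[\gamma_0,1]$. If it is trapping and Assumption 2 holds, then both $d(\epsilon,\gamma)$ and $N(\epsilon,\gamma)$ have exact order $\log\frac1{1-\gamma}$ as $\gamma\uparrow1$.

**Theorem 3 (Joint Bound).** Let Assumptions 1 and 3 hold. There are $c,C>0$ such that, for all $0<\epsilon<p^*$ and $\delta=p^*-\epsilon$,
$$N(\epsilon,\gamma)\le\frac C\delta\log\frac1{1-\gamma}\qquad(0<1-\gamma\le c\delta).$$
If the system is not trapping, then also $N(\epsilon,\gamma)\le C\delta^{-1}\log(2/\delta)$ for $0\le1-\gamma\le c\delta$.

By (2), the restriction $1-\gamma\le c\delta$ is necessary up to the value of $c$.

**Proof of Theorems 2 and 3.** Put $a=\delta/4$ and $\epsilon'=\epsilon+2a$. By Lemma 2(a), choose $s\le a$ with $w^s\ge\epsilon'$ on $K_0^s$. Under Assumption 3, Lemma 2(b) allows $s=c\delta$. Let $\gamma\ge\gamma_0:=1-s$.

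**1. General Systems.** Suppose $\gamma<1$. Apply Proposition 1 with $\eta=(1-\gamma)a$, and set $v=u-a$. Its residuals are
$$q_0=u-\epsilon'+a,\quad q_u=\gamma Pu-u+\eta,\quad q_r=1-u+a,\quad q_e=-u+a.$$
Since $a\ge\eta$, all four are certified by (7). Since $1-\gamma\le s\le a$, we have $s\eta\ge(1-\gamma)^3$. Therefore
$$N(\epsilon,\gamma)\le\frac Cs\log\frac1{1-\gamma}.$$
This gives the first bound in each theorem. The matching lower bound in Theorem 2 is Theorem 1.

**2. Systems That Are Not Trapping.** Scale and shift the polynomial of Lemma 1 so that $-1<\zeta<0$ on $\widehat{\mathcal X}$. Choose $b\in(0,1)$ with $P\zeta-\zeta>b$ on $K_u$ and $-\zeta>b$ on $\widehat{\mathcal X}$. Putinar's theorem gives a level $N_0$, depending only on the system, at which
$$1+\zeta\in\mathcal M_{N_0}(G_0),\qquad P\zeta-\zeta-b\in\mathcal M_{N_0}(G_u),\qquad -\zeta-b\in\mathcal M_{N_0}(G_\ell)\ \ \forall\ell.$$
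It follows that
$$\gamma P\zeta-\zeta-b=\gamma(P\zeta-\zeta-b)+(1-\gamma)(-\zeta-b)\in\mathcal M_{N_0}(G_u).$$

Apply Proposition 1 with $\eta=ab$, and set $v=u+a\zeta$. Each residual of $v$ is the sum of a polynomial in (7), $a$ times one of the certificates above, and a nonnegative constant. Thus $N(\epsilon,\gamma)\le Cs^{-1}\log(1/s)$ for all $\gamma\in[1-s,1]$, which gives the remaining bounds. ∎

In particular, under Assumption 1, the SOS completeness result of [1] holds without absolute continuity.

## 5 Illustrative Examples

The first example shows the loss of feasibility at degree two. The second proves that Theorem 3 is sharp.

**Example 1.** Let $f(x,\theta)=x/2+\theta$, with $\theta$ uniform on $[-\frac12,\frac12]$, and
$$\mathcal X=(-2,7),\quad\mathcal X_r=(1,6),\quad\mathcal X_0=\{6\},\quad\widehat{\mathcal X}=[-8,8].$$
The target is reached in one step, so $p^*=1$. The interval $[-1,1]$ is invariant, so the system is trapping.

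The quadratic $v_0=(x-2)(\frac{13}2-x)$ has maximum $81/16$ and satisfies
$$\tfrac35Pv_0-v_0=\tfrac{17}{20}(x-1)(x-6)+\tfrac1{20}.$$
Hence $v=\frac{16}{81}v_0$ satisfies (1) with $\gamma=3/5$ and $\epsilon=32/81$.

For $35/36\le\gamma<1$, no quadratic certifies any positive threshold. To see this, write $v=a_0+a_1x+a_2(x^2-\frac19)$. The signs of $v$ at $-2$, $6$ and $7$ force $a_2<0$. Also,
$$q_u=-(1-\gamma)a_0-(1-\tfrac\gamma2)a_1x-(1-\tfrac\gamma4)a_2(x^2-\tfrac19).$$
Evaluating at $x=\pm\frac13$ gives $a_0\le0$ and $|a_1|\le6(1-\gamma)|a_0|$. Then $v(6)<a_0+6|a_1|\le0$, a contradiction.

The same system shows that Corollary 1 fails for smooth functions. Take $\mathcal X_0=\{0\}$, so that $p^*=0$. Any smooth $v$ with $0\le v\le1$, equal to $1$ on $[-\frac32,4]$ and to $0$ outside $\mathcal X$, satisfies (1) with $\gamma=1$ for every $\epsilon$.

**Example 2.** Let
$$f(x,\theta)=\theta_1x+(1-\theta_1)\theta_2,$$
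where $\theta_1$ and $\theta_2$ are independent and uniform on $\{0,\frac12\}$ and $[-1,0]$, respectively. Then
$$Pv(x)=\frac12\int_{-1}^0v(y)\,dy+\int_{(x-1)/2}^{x/2}v(y)\,dy.\tag{12}$$
Take $\mathcal X=(-2,2)$, $\mathcal X_r=(0,\frac12)$, $\mathcal X_0=\{1\}$ and $\widehat{\mathcal X}=[-3,3]$. Describe $K_0$, $K_u$, $K_r$ and $K_e$ by
$$\{x-1,\,1-x\},\quad\{4-x^2,\,x(2x-1)\},\quad\{x(1-2x)\},\quad\{x^2-4\},$$
each together with $9-x^2$. Assumption 1 holds. Assumption 3 follows from (12) and the simplicity of the zeros of these polynomials. The interval $[-1,0]$ is invariant, and $p^*=1/2$.

**Theorem 4 (Sharpness).** For Example 2 there are $c,\delta_0>0$ such that
$$d(\tfrac12-\delta,\gamma)\ge\frac c\delta\log\frac1{1-\gamma}\qquad(0<\delta\le\delta_0,\ 0<\gamma<1).$$

**Proof.** Let $v$, of degree $d$, satisfy (1) with $\epsilon=\frac12-\delta$ and $\delta\le\frac18$. By (2), $1-\gamma\le2\delta$.

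**Step 1: Flatness on the Invariant Interval.** Let $-b=\max_{[-1,0]}v$ and $I=\int_{-1}^0|v+b|$. At a maximizer, (1) and (12) give
$$-b\le\gamma(-b-I/2).$$
Thus $b\ge0$ and $I\le4(1-\gamma)b$.

**Step 2: Accuracy on the Target.** Since $0<\epsilon\le v(1)\le\gamma Pv(1)$ and $v\le1$ on $[0,\frac12]$,
$$\frac12-\delta\le Pv(1)\le-\frac b2+\frac12-\int_0^{1/2}|1-v|.$$
Hence $b/2+\int_0^{1/2}|1-v|\le\delta$. Together with Step 1, this gives
$$\int_{-1}^0|v+b|\le8(1-\gamma)\delta,\qquad \int_0^{1/2}|v+b-1|\le\delta.\tag{13}$$

**Step 3: Pointwise Estimates.** The polynomial
$$F(x)=\frac1\delta\int_{x-2\delta}^x(v(y)+b)\,dy$$
has degree at most $d$. By (13),
$$|F|\le8(1-\gamma)\ \text{ on }[-\tfrac12,0],\qquad |F|\le7\ \text{ on }[-\tfrac12,\tfrac12],\qquad F(2\delta)\ge1.$$

**Step 4: Growth in the Complex Plane.** Bernstein's lemma [15] implies that a polynomial of degree at most $d$, bounded by $1$ on $[-1,1]$, is bounded at $z\in\mathbb C$ by $(|z|+\sqrt{1+|z|^2})^d\le e^{d|z|}$. After rescaling,
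$$|F(z)|\le7e^{8d\delta}\qquad(|z|\le4\delta).$$

Consider the disc $|z|<4\delta$ slit along $[-4\delta,0]$. Let $\alpha\in(0,1)$ be the harmonic measure of the slit seen from $2\delta$. By scaling, $\alpha$ does not depend on $\delta$. Since $\log|F|$ is subharmonic, the two-constants theorem [15] gives
$$1\le|F(2\delta)|\le\bigl(8(1-\gamma)\bigr)^\alpha\bigl(7e^{8d\delta}\bigr)^{1-\alpha}.$$
Therefore
$$8d\delta\ge\alpha\log\frac1{1-\gamma}-\log8.$$
Because $1-\gamma\le2\delta_0$, the right side is at least $\frac\alpha2\log\frac1{1-\gamma}$ when $\delta_0$ is small enough. ∎

**Corollary 2 (Exact Worst-Case Rate).** Let $\epsilon_N$ be the supremum of the thresholds certified at SOS degree $N$, over all $\gamma\in(0,1]$. Under Assumptions 1 and 3, with $p^*>0$,
$$p^*-\epsilon_N\le C\,\frac{\log N}N$$
for all large $N$, and the choice $\gamma=1-1/N$ achieves this bound. For Example 2, $p^*-\epsilon_N\ge c(\log N)/N$ for all large $N$.

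**Proof.** For the upper bound, apply Theorem 3 with $1-\gamma=1/N$ and $\delta=C(\log N)/N$.

For Example 2, Theorem 1 excludes $\gamma=1$. By (2), any certified threshold has margin $\delta\ge(1-\gamma)/2>0$. If $\delta\ge N^{-1/2}$, the lower bound is immediate. Otherwise, for large $N$, Theorem 4 gives
$$N\delta\ge c\log\frac1{2\delta}\ge c\log\frac{\sqrt N}2.\qquad∎$$

## 6 Conclusion

For polynomial systems with absolutely continuous transitions, trapping decides how the discount factor should be chosen. Without trapping, $\gamma=1$ is sound and certifies every threshold strictly below $p^*$. With trapping, each fixed degree fails as $\gamma\to1$, and the required degree has exact order $\log\frac1{1-\gamma}$. Under Assumption 3, the rule $\gamma=1-1/N$ attains the optimal worst-case error order $(\log N)/N$ without knowing which case holds.

The joint bound is sharp in the worst case, and particular systems may converge faster. We have not determined the rate for each individual system, or the dependence of the constants on the state dimension.

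## References

[1] B. Xue. Sufficient and necessary continuous barrier-like conditions for discrete-time stochastic reach-avoid verification. arXiv:2609.23973.

[2] B. Xue. Sufficient and necessary barrier-like conditions for safety and reach-avoid verification of stochastic discrete-time systems. arXiv:2408.15572.

[3] B. Xue and C.-H. L. Ong. Converse barrier certificates for set-based stochastic reach-avoid verification. arXiv:2608.30318.

[4] Z. Cao, P. Wang, L. Ong, Đ. Žikelić, D. Wagner and B. Xue. Comparative analysis of barrier-like function methods for reach-avoid verification in stochastic discrete-time systems. arXiv:2512.05348.

[5] B. Xue, R. Li, N. Zhan and M. Fränzle. Reach-avoid analysis for stochastic discrete-time systems. *American Control Conference*, 2021.

[6] S. Prajna, A. Jadbabaie and G. J. Pappas. A framework for worst-case and stochastic safety verification using barrier certificates. *IEEE Trans. Automat. Control* 52, 2007.

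[7] A. B. Kordabad, R. Majumdar, H. J. Motwani and S. Soudjani. On certificates for almost sure reachability in stochastic systems. arXiv:2507.20194.

[8] R. Mazouz, L. Laurenti and M. Lahijanian. Time-varying reach-avoid control certificates for stochastic systems. arXiv:2603.25816.

[9] C. Schlosser, M. Tacchi and A. Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436.

[10] A. T. Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas and J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638.

[11] N. V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probab. Theory Related Fields* 117, 2000.

[12] K. Fang and H. Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. *Math. Program.* 190, 2021.

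[13] S. Gribling, E. de Klerk and J. C. Vera. Squared polynomial approximation kernels for the hypercube: improved error bounds and implications for Lasserre hierarchies. arXiv:2605.31496.

[14] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izv.* 7, 1973.

[15] T. Ransford. *Potential Theory in the Complex Plane.* Cambridge University Press, 1995.

[16] M. Putinar. Positive polynomials on compact semi-algebraic sets. *Indiana Univ. Math. J.* 42, 1993.
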